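# Spectral Projected Subgradient Method without the Lower Safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Spectral Projected Subgradient method with step sizes of order $1/k$ and ask whether its spectral coefficient has to be bounded away from zero. For a polyhedral function plus a convex function with Lipschitz gradient, on a ball or a generic box, the method without this safeguard converges to a solution for almost every starting point and almost every admissible step size sequence. This includes regularized Hinge Loss problems. For differentiable objectives given as a mathematical expectation, it converges almost surely for all admissible step sizes, provided that the gradients are Hölder continuous with exponent $1/3$ and the sample size grows faster than $k\ln k$. Two-dimensional examples show that neither smoothness exponent, nor the power of $k$ in the sample size, can be lowered. In particular, with random step sizes the method minimizes $|u|^p/p+v^2/2$ for $p=1$ and for $p\ge 4/3$, but almost surely converges to a wrong point for $1<p<4/3$.

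## 1 Introduction

The problem of interest is

$$\min_{x\in\Omega} f(x)=E(F(x,\xi)),\tag{1}$$

where $\Omega\subset\mathbb R^n$ is compact and convex, $F(\cdot,\xi)$ is convex on $\mathbb R^n$, and $F(x,\cdot)$ is integrable. At iteration $k$ the objective is replaced by the average $f_{\mathcal N_k}$ of $F(\cdot,\xi_i)$ over a sample $\mathcal N_k$ of size $N_k$. Finite sums are a special case, in which the full sample gives $f_{\mathcal N_k}=f$.

The Spectral Projected Subgradient (SPS) method of Krejić, Krklec Jerinkić and Ostojić [7] scales a subgradient of $f_{\mathcal N_k}$ by a step size $\alpha_k\in[C_1/k,C_2/k]$ and by a Barzilai–Borwein coefficient [2],

$$\zeta_{k+1}=\min\Big\{\overline\zeta,\ \max\Big\{\underline\zeta,\ \frac{s_k^Ts_k}{s_k^Ty_k}\Big\}\Big\}.\tag{2}$$

Here $s_k$ is the last step and $y_k$ is the corresponding change of the subgradient. The safeguards $0<\underline\zeta\le\overline\zeta$ come from the Spectral Projected Gradient method [4]. Earlier spectral subgradient methods are analyzed in [9].

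The convergence proofs in [7] and in its adaptive continuation [8] use nothing about the coefficient except that it lies in $[\underline\zeta,\overline\zeta]$. The related method [3] for smooth finite sums is also safeguarded. For strongly convex problems the quotient in (2) is automatically bounded above. The lower bound is a real restriction, because a step across a kink typically makes the quotient as small as the step itself. So we ask whether the method still solves (1) when $\underline\zeta=0$.

The closest results we know concern other step size rules. The pure Barzilai–Borwein method can fail on smooth strongly convex functions [5]. Following Malitsky and Mishchenko [10], convergence without line search was obtained by capping the step adaptively [14]. Oikonomidis et al. [11] and Ou and Themelis [12] extended this approach to Hölder gradients of any positive exponent. These results use exact gradients of a differentiable function, and the subgradient case is stated as open for the rule of [11] (Remark 3.5 there).

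On nonsmooth functions, line search methods may converge to nonoptimal points, as Asl and Overton [1] show for the gradient method. For BFGS, Xie [13] proves local convergence near a unique minimizer for functions that are smooth on the cells of a polyhedral partition, and gives a polyhedral example of global failure. The idea that a secant method may succeed on nonsmooth problems with probability one appears in Lewis and Overton [6]. We are not aware of a global result of this kind for the spectral coefficient.

We prove the following for SPS with $\underline\zeta=0$.

i) If $f$ is polyhedral plus a convex function with Lipschitz gradient, and $\Omega$ is a ball or a generic box, the method converges to a solution for almost every starting point and step size sequence (Theorem 3.2).

ii) If the sample functions have $1/3$-Hölder gradients and $N_k/(k\ln k)\to\infty$, it converges to a solution almost surely (a.s.), for any $\Omega$ and any admissible step sizes (Theorem 3.4).

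iii) The three exponents are sharp. Statement i) fails if "Lipschitz" is replaced by any Hölder exponent below $1$. Statement ii) fails for any Hölder exponent below $1/3$, and for $N_k=\lceil k^a\rceil$ with any $a\in(0,1)$ (Theorems 4.1–4.3).

Section 2 states the algorithm. The convergence results are in Section 3, the counterexamples in Section 4, and the conclusions in Section 5.

## 2 The Method

Let $P_\Omega$ be the orthogonal projection onto $\Omega$. Apart from starting at $k=1$, the algorithm differs from SPS only in Step S5.

**Algorithm 1: SPS0** (SPS with $\underline\zeta=0$)

- **S0** *Initialization.* Take $x_1\in\Omega$, a sample $\mathcal N_1$, $0<C_1<1<C_2$ and $0<\zeta_1\le\overline\zeta<\infty$. Put $k=1$.
- **S1** *Direction.* Take any $\bar g_k\in\partial f_{\mathcal N_k}(x_k)$.
- **S2** *Step size.* Take $\alpha_k\in[C_1/k,C_2/k]$ and put $\gamma_k=\alpha_k\zeta_k$.
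- **S3** *Main update.* Put $z_{k+1}=x_k-\gamma_k\bar g_k$, $x_{k+1}=P_\Omega(z_{k+1})$ and $s_k=x_{k+1}-x_k$.
- **S4** *Sample update.* Select $\mathcal N_{k+1}$.
- **S5** *Spectral coefficient update.* Take $y_k\in\partial f_{\mathcal N_k}(x_{k+1})-\bar g_k$ and put $\zeta_{k+1}=\min\{\overline\zeta,\ \|s_k\|^2/s_k^Ty_k\}$.
- **S6** Increase $k$ by one and return to S1.

Convexity gives $s_k^Ty_k\ge0$. If $s_k^Ty_k=0$, we put $\zeta_{k+1}=\overline\zeta$. Hence $0<\gamma_k\le\Gamma/k$, where $\Gamma=C_2\overline\zeta$. Step S2 admits the step sizes of the line search variant LS-SPS of [7].

We say that the method *stalls* if it converges to a point that does not solve (1). This can happen even for the simplest kink. Take $f(u,v)=|u|+v$, a function of the type used in [1], on the ball of radius $3$ about the origin. Let $\alpha_k=1/k$, $\zeta_1=1$ and $x_1=(1-1/e,0)$. A step that changes the sign of $u$ gives $\zeta_{k+1}=\gamma_k$, so by induction

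$$\gamma_k=\frac1{k!},\qquad u_k=\sum_{j\ge k}\frac{(-1)^{j-1}}{j!}.$$

The iterates tend to $(0,1-e)$, while the solution is $(0,-3)$. A convergence theorem for nonsmooth problems must therefore allow exceptional runs.

## 3 Convergence

Let $X^*$ and $f^*$ denote the solution set and the optimal value of (1). The letters $c,C$ stand for positive constants independent of $k$. They may change from line to line and, once a sample path is fixed, may depend on it. We begin by recording what the argument of [7, Theorem 3.1] gives without the safeguard.

**Proposition 3.1.** *Suppose that $\{\bar g_k\}$ is bounded and $\bar g_k-\epsilon_k\in\partial f(x_k)$, where $\sum\|\epsilon_k\|/k<\infty$. Then $x_k$ converges to some $\bar x\in\Omega$. If $\bar x\notin X^*$, then*

$$\sum_k\gamma_k<\infty,\quad\text{or equivalently}\quad\sum_k\zeta_k/k<\infty.\tag{3}$$

*Proof.* If (3) holds, then $\sum\|s_k\|<\infty$ and the iterates converge. Suppose it fails. For every $x^*\in X^*$,

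$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\gamma_k(f(x_k)-f^*)+C\|\epsilon_k\|/k+C/k^2.$$

Thus $\|x_k-x^*\|$ converges and $\liminf f(x_k)=f^*$. Some accumulation point is therefore a solution, and taking it as $x^*$ shows that it is the limit. ∎

To give a meaning to "almost every step size sequence", we randomize Step S2. Let $\mathcal F_k$ be the history up to and including Step S1 of iteration $k$.

**Assumption A1.** *Conditionally on $\mathcal F_k$, the variable $U_k=k\alpha_k$ has a density on $[C_1,C_2]$, bounded by a fixed constant.*

Independent uniform $U_k$ are an example. Under A1, for $0<r<1$ and every real $\mathcal F_k$-measurable $T$,

$$E\big(|1-U_kT|^{-r}\mid\mathcal F_k\big)\le C(1+|T|)^{-r}.\tag{4}$$

Indeed, if $|T|\le1/(2C_2)$, the integrand is at most $2^r$. Otherwise it equals $|T|^{-r}|U_k-1/T|^{-r}$, and $\int_{C_1}^{C_2}|t-b|^{-r}dt$ is bounded uniformly in $b$.

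Our main result concerns objectives of the form

$$f(x)=q(x)+\max_{1\le i\le m}h_i(x),\tag{5}$$

where the $h_i$ are affine and $q$ is convex and differentiable, with $\nabla q$ being $L$-Lipschitz on $\Omega$.

**Theorem 3.2.** *Let $n\ge2$ and let $f$ have the form (5). Let $\Omega$ be either a Euclidean ball, or a box with nonempty interior at each vertex of which $h_1,\dots,h_m$ take distinct values. Suppose that A1 holds and $f_{\mathcal N_k}=f$ for all large $k$. Then there is a Lebesgue null set $Z$, depending only on $\Omega$ and the $h_i$, such that for every $x_1\in\Omega\setminus Z$ the iterates of SPS0 converge a.s. to a solution of (1).*

The proof shows that a stalling run must cross a kink at almost all iterations, while suitable distances to the kinks rarely change by a large factor. These two properties turn out to be incompatible with Step S5.

*Proof.* After discarding redundant pieces, we may assume that the $h_i$ have distinct gradients. If $m=1$, then $\zeta_k\ge\min\{\overline\zeta,1/L\}$ for large $k$ and Proposition 3.1 applies. So let $m\ge2$ and put $\mathcal L=\{h_j-h_i:i\ne j\}$. We write $\ell(x)=a^Tx+\beta$ for $\ell\in\mathcal L$, so that $a\neq0$.

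*Faces.* A face $\Phi$ of a box is obtained by fixing some coordinates, possibly none, at one of their bounds. Let $\Pi_\Phi$ be the map that resets these coordinates to those values and keeps the others. For a ball, which we take to be $\{\|x\|\le R\}$, we use two "faces": $\Omega$ with $\Pi_\Omega(x)=x$, and the sphere $S$ with $\Pi_S(x)=Rx/\|x\|$.

In both cases, if $x=P_\Omega(z)$ (with $z\ne0$ for the ball), then for every face $\Phi$ there is a face $\Phi'\subseteq\Phi$ such that

$$\Pi_\Phi(x)=\Pi_{\Phi'}(x)=\Pi_{\Phi'}(z).\tag{6}$$

For the box, $\Phi'$ additionally fixes the free coordinates of $\Phi$ that were clipped by the projection, at their values in $x$. For the ball, $\Phi'=\Phi$ if $z\in\Omega$, and $\Phi'=S$ otherwise. We write $\ell_\Phi=\ell\circ\Pi_\Phi$.

*The null set.* For the box, let $\mathcal P$ consist of all $\ell_\Phi$. None of these vanishes identically, by the condition on the vertices. For the ball, let $\mathcal P$ consist of all $\ell$ and all

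$$Q_\ell(x)=\beta^2\|x\|^2-R^2(a^Tx)^2=\|x\|^2\,\ell_S(x)\,\ell_S(-x).$$

These are nonzero polynomials because $n\ge2$. Let $Z$ be the union of the zero sets of the members of $\mathcal P$. Then $z\notin Z$ implies $P_\Omega(z)\notin Z$. For the box this follows from (6), and for the ball from the homogeneity and the factorization of $Q_\ell$.

If $x_k\notin Z$ and $p\in\mathcal P$, then $p(z_{k+1})=p(x_k)(1-\lambda_1U_k)(1-\lambda_2U_k)$ with $\mathcal F_k$-measurable $\lambda_1,\lambda_2\in\mathbb C$. We have $|1-\lambda U_k|\ge|1-U_k\operatorname{Re}\lambda|$ and $\ln^+(1/t)\le2t^{-1/2}$. So (4) gives

$$E(\eta_k\mid\mathcal F_k)\le C,\qquad\text{where }\ \eta_k=\sum_{p\in\mathcal P}\ln^+\left|\frac{p(x_k)}{p(z_{k+1})}\right|.$$

By induction, a.s. no $x_k$ or $z_k$ belongs to $Z$. In particular, exactly one $h_i$ is active at each iterate. By Fatou's lemma, $\liminf_K K^{-1}\sum_{k\le K}\eta_k<\infty$ a.s.

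Fix a sample path with these properties. By Proposition 3.1, $x_k\to\bar x$, and hence $z_k\to\bar x$. Suppose that $\bar x\notin X^*$, so that (3) holds. From now on $k$ is large, and $G$ is a bound for $\|\bar g_k\|$.

*Distances to the kinks.* We keep only those $\ell\in\mathcal L$ with $\ell(\bar x)=0$. If $\Omega$ is a ball and $\bar x$ is interior, we also drop the face $S$, since the projection is eventually inactive. For all remaining $\ell$ and $\Phi$,

$$|\ell_\Phi(z_{k+1})|\ge e^{-\eta_k-1}|\ell_\Phi(x_k)|.$$

This is immediate unless $\Phi=S$. In that case, if $\beta\ne0$, the factor $\|x\|^2\ell_S(-x)$ of $Q_\ell$ tends to $2\beta R^2\ne0$ as $x\to\bar x$. If $\beta=0$, then $|Q_\ell(x)|=\|x\|^2\ell_S(x)^2$. Either way, the inequality follows from the term $p=Q_\ell$ of $\eta_k$.

Define

$$\delta_k(\ell,\Phi)=\min_{\Phi'\subseteq\Phi}|\ell_{\Phi'}(x_k)|>0.$$

Applying (6) to each subface of $\Phi$ yields

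$$\delta_{k+1}(\ell,\Phi)\ge e^{-\eta_k-1}\delta_k(\ell,\Phi).\tag{7}$$

Since $\delta_k$ is bounded above, (7) shows that the total variation of $\ln\delta_k(\ell,\Phi)$ up to time $K$ is at most $2\sum_{k\le K}(\eta_k+1)+C$. So there are $A>0$ and $k_0$ such that, for infinitely many $K$,

$$\sum_{k=k_0}^KV_k\le AK,\qquad\text{where }\ V_k=\sum_{\ell,\Phi}\left|\ln\frac{\delta_{k+1}(\ell,\Phi)}{\delta_k(\ell,\Phi)}\right|.$$

*A block of crossings.* Call $k$ a crossing if the active pieces at $x_k$ and $x_{k+1}$ differ. If $k$ is not a crossing, then $\zeta_{k+1}\ge\min\{\overline\zeta,1/L\}$. By (3) and Kronecker's lemma, $\sum_{k\le K}\zeta_k=o(K)$. Hence only $o(K)$ indices up to $K$ are not crossings.

Put $M=2|\mathcal L|+2$ and $B=e^{4MA}$. For the values of $K$ found above, at most $K/(4M)$ indices in $[k_0,K]$ have $V_k>\ln B$. The interval $[K/2,K]$ contains $K/(2M)-O(1)$ disjoint blocks of $M$ consecutive indices. Thus there are arbitrarily late blocks $I$ of length $M$ in which every index is a crossing and satisfies $V_k\le\ln B$. We show that no sufficiently late block has these properties. The constants below do not depend on $I$.

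Let $k,k+1\in I$. Let $h_i$ and $h_j$ be active at $x_k$ and $x_{k+1}$, respectively, and associate $\ell=h_j-h_i$ with $k$. Then $\ell(x_k)<0<\ell(x_{k+1})$, which forces $\ell(\bar x)=0$ for large $k$. Moreover,

$$y_k=\bar g_{k+1}-\bar g_k=a+\nabla q(x_{k+1})-\nabla q(x_k)=a+o(1).$$

By the monotonicity of $\nabla q$,

$$\delta_k(\ell,\Omega)\le|\ell(x_k)|\le a^Ts_k\le s_k^Ty_k\le2G^2\gamma_k.\tag{8}$$

We claim that also

$$\delta_k(\ell,\Omega)\ge c\min\{\gamma_k,\gamma_{k+1}\}.\tag{9}$$

*Proof of (9).* Start with $\Phi=\Omega$. If a proper subface $\Phi'$ satisfies $\delta_r(\ell,\Phi')=\delta_r(\ell,\Phi)$ for some $r\in\{k,k+1,k+2\}$, replace $\Phi$ by $\Phi'$ and repeat. There are at most $n$ replacements, and each multiplies $\max_r\delta_r(\ell,\Phi)$ by at most $B^2$. For the final $\Phi$ and all three $r$, the minimum defining $\delta_r(\ell,\Phi)$ is attained only at $\Phi$ itself. Hence

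$$|\ell_\Phi(x_r)|\le B^{2n+2}\delta_k(\ell,\Omega),\qquad r=k,k+1,k+2.$$

For the same reason, (6) can hold at $x_{k+1}$ and $x_{k+2}$ only with $\Phi'=\Phi$. So $\ell_\Phi(x_{r+1})=\ell_\Phi(z_{r+1})$ for $r=k,k+1$.

The function $\ell_\Phi$ is $C^1$ near $\bar x$. Its gradient $a_\Phi$ at $\bar x$ is the orthogonal projection of $a$ onto the tangent space of $\Phi$, so $a_\Phi^Ta=\|a_\Phi\|^2$. We check that $a_\Phi\neq0$.

- For the box, $a_\Phi=0$ would make $\ell_\Phi$ one of finitely many nonzero constants. But $|\ell_\Phi(x_k)|\le C\gamma_k$ by (8), and $\gamma_k\to0$.
- For the ball, $a_\Omega=a\neq0$. If $a_S=0$, the hyperplane $\{\ell=0\}$ is tangent to $\Omega$ at $\bar x$. This is impossible because $\ell$ takes both signs on $\Omega$.

Now

$$\ell_\Phi(x_{r+1})-\ell_\Phi(x_r)=-\gamma_r\big(a_\Phi^T\bar g_r+o(1)\big),\qquad r=k,k+1.$$

The two expressions in parentheses differ by $\|a_\Phi\|^2+o(1)$, so one of them has modulus at least $\|a_\Phi\|^2/3$. The left-hand side has modulus at most $2B^{2n+2}\delta_k(\ell,\Omega)$. This proves (9).

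*The contradiction.* Step S5 gives $\gamma_{k+1}\le C_2G^2\gamma_k^2/(k\,s_k^Ty_k)$. With (8) and (9), this implies

$$\gamma_{k+1}\min\{\gamma_k,\gamma_{k+1}\}\le C\gamma_k^2/k.$$

For large $k$ this excludes $\gamma_{k+1}\ge\gamma_k$, and so

$$\gamma_{k+1}\le Ck^{-1/2}\gamma_k\qquad\text{whenever }k,k+1\in I.\tag{10}$$

Among the first $2|\mathcal L|+1$ indices of $I$, three are associated with the same $\ell$. Let $k$ be the first of the three and $k'\ge k+2$ the last. By (8)–(10),

$$c\gamma_{k+1}\le\delta_k(\ell,\Omega)\le B^M\delta_{k'}(\ell,\Omega)\le C\gamma_{k'}\le C\gamma_{k+2}\le Ck^{-1/2}\gamma_{k+1}.$$

This is impossible for a sufficiently late block. Hence $\bar x\in X^*$. ∎

A finite sum of Hinge Losses is a maximum of affine functions, so the theorem covers the test problems of [7]. If every sample function contains the term $\lambda\|x\|^2$, then $s_k^Ty_k\ge2\lambda\|s_k\|^2$, and the upper safeguard is not needed either.

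**Corollary 3.3.** *Let $f(x)=\lambda\|x\|^2+\frac1N\sum_{i=1}^N\max\{0,1-b_i^Tx\}$ with $\lambda>0$, and let $\Omega$ be a ball in $\mathbb R^n$, $n\ge2$. Suppose that A1 holds, the full sample is used for all large $k$, and $\overline\zeta\ge1/(2\lambda)$. Then $\zeta_{k+1}=s_k^Ts_k/s_k^Ty_k$ whenever $s_k\ne0$, and for almost every $x_1\in\Omega$ the iterates converge a.s. to the solution.*

### 3.1 Differentiable objectives and unbounded samples

In the absence of kinks, less smoothness suffices and the step sizes need not be random.

**Assumption A2.** *Every $F(\cdot,\xi)$ is differentiable. There are $G$ and $L$ such that, for all $\xi$ and all $x,x'$ within distance $1$ of $\Omega$,*

$$\|\nabla F(x,\xi)\|\le G,\qquad\|\nabla F(x',\xi)-\nabla F(x,\xi)\|\le L\|x'-x\|^{1/3}.$$

Any larger Hölder exponent implies this one. The same bounds hold for $\nabla f=E\nabla F$, and we may take $L\ge2G$.

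We need the known Hölder form of cocoercivity, see [11, Fact 2.2]. For $x,x'\in\Omega$ and $y=\nabla f(x')-\nabla f(x)$,

$$\|y\|^4\le2L^3\,y^T(x'-x).\tag{11}$$

To verify it for $y\ne0$, note that $\varphi(z)=f(z)-\nabla f(x)^Tz$ is minimal at $x$. With $\tau=(\|y\|/L)^3\le1$,

$$\varphi(x)\le\varphi\big(x'-\tau y/\|y\|\big)\le\varphi(x')-\tau\|y\|+\tfrac34L\tau^{4/3}=\varphi(x')-\frac{\|y\|^4}{4L^3}.$$

Adding the analogous inequality with $x$ and $x'$ exchanged gives (11).

**Theorem 3.4.** *Suppose that A2 holds. Assume either that $f_{\mathcal N_k}=f$ for all large $k$, or that each $\mathcal N_k$ is an i.i.d. sample of deterministic size with $N_k/(k\ln k)\to\infty$. Then a.s., for every $x_1\in\Omega$ and every admissible choice of step sizes, the iterates of SPS0 converge to a solution of (1).*

The samples of different iterations may be dependent, for instance cumulative. The step sizes may depend on the samples, as in LS-SPS.

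*Proof.* Put

$$d_k=\frac{s_k}{\gamma_k},\quad\epsilon_k=\bar g_k-\nabla f(x_k),\quad\tilde y_k=\nabla f(x_{k+1})-\nabla f(x_k),\quad b_k=d_k^Ty_k,\quad\tilde b_k=d_k^T\tilde y_k.$$

Then $\|d_k\|\le G$ and $b_k,\tilde b_k\ge0$. We first show that a.s.

$$\|\epsilon_k\|^2=o(1/k),\qquad b_k\le2\tilde b_k+o(1/k).\tag{12}$$

This is trivial if the full sample is reached. Otherwise, let $\Theta$ be the set of triples $(x,d,\gamma)$ with $x,x+\gamma d\in\Omega$, $\|d\|\le G$ and $0\le\gamma\le\Gamma$. On $\Theta$ consider

$$Y=d^T\big(\nabla F(x+\gamma d,\xi)-\nabla F(x,\xi)\big)\in[0,2G^2].$$

Since $e^t\le1+2t$ on $[0,1]$, we have $Ee^{Y/(2G^2)}\le e^{EY/G^2}$. So the mean of $Y$ over $\mathcal N_k$ exceeds $2EY+t$ with probability at most $e^{-N_kt/(2G^2)}$.

Apply this with $t=C\ln k/N_k$ at all points of a $k^{-6}$-net of $\Theta$. Similarly, apply Hoeffding's inequality to the coordinates of $\nabla F$, with deviation $C(\ln k/N_k)^{1/2}$, on a $k^{-6}$-net of $\Omega$. The nets have size polynomial in $k$, so the failure probabilities are summable for large $C$. By A2, passing from the nets to all points costs $O(k^{-2})$. The Borel–Cantelli lemma now gives (12), simultaneously for all runs.

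Fix a path on which (12) holds. By Proposition 3.1, $x_k\to\bar x$. Suppose that $\bar x\notin X^*$, so that (3) holds. The vector $\omega_{k+1}=-\bar g_k-d_k=(z_{k+1}-x_{k+1})/\gamma_k$ is normal to $\Omega$ at $x_{k+1}$. If $d_k\to0$ along a subsequence, then $-\nabla f(\bar x)$ is normal at $\bar x$, which means $\bar x\in X^*$. Therefore $\|d_k\|\ge c$ for large $k$.

Next we track the residual $r_k=\nabla f(x_k)+\omega_k$, as is done for exact gradients in [10] and [11, Corollary 3.2]. With $\Delta_k=\omega_{k+1}-\omega_k$,

$$r_k=-(d_k+\epsilon_k)-\Delta_k,\qquad r_{k+1}=-(d_k+\epsilon_k)+\tilde y_k.$$

Monotonicity of the normal cone gives $d_k^T\Delta_k\ge0$. Also $2\epsilon_k^T\Delta_k+\|\Delta_k\|^2\ge-\|\epsilon_k\|^2$. So $\|d_k+\epsilon_k\|^2\le\|r_k\|^2+\|\epsilon_k\|^2$, and

$$\|r_{k+1}\|^2\le\|r_k\|^2-2\tilde b_k+2\|\tilde y_k\|^2+2\|\epsilon_k\|^2.$$

By (11), $2\|\tilde y_k\|^2\le2(2L^3\gamma_k\tilde b_k)^{1/2}\le\tilde b_k+2L^3\gamma_k$. This is where the exponent $1/3$ is needed. Hence

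$$\tilde b_k\le\|r_k\|^2-\|r_{k+1}\|^2+2L^3\gamma_k+2\|\epsilon_k\|^2.$$

Summing, and using (3) and (12), we obtain

$$\sum_{k\le K}b_k=o(\ln K).\tag{13}$$

Finally, let $\lambda_k=\ln(\overline\zeta/\zeta_k)\ge0$. If $\zeta_{k+1}<\overline\zeta$, then $\zeta_k/\zeta_{k+1}=b_k/(\alpha_k\|d_k\|^2)\le Ckb_k$, and so $\lambda_{k+1}-\lambda_k\le Ckb_k-1$. If $\zeta_{k+1}=\overline\zeta$, then $\lambda_{k+1}=0$. In both cases, for $k\ge k_0$,

$$\frac1k\le\frac{\lambda_k}{k}-\frac{\lambda_{k+1}}{k+1}+Cb_k+\frac{\zeta_{k+1}}{k\overline\zeta}.$$

Summing up to $K$ and using (3) and (13) gives $\ln K\le o(\ln K)$, a contradiction. ∎

## 4 Counterexamples

We now show that the exponents in Theorems 3.2 and 3.4 cannot be lowered. In all examples

$$\Omega=[-1,1]^2,\qquad f(u,v)=\phi(u)+v^2/2,$$

and the origin is the only solution. The safeguarded method solves each of them by [7, Theorem 3.1].

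The second coordinate satisfies $v_{k+1}=P_{[-1,1]}((1-\gamma_k)v_k)$. So SPS0 stalls as soon as $\sum\gamma_k<\infty$, $v_1\ne0$ and no $\gamma_k$ equals $1$. The last condition holds a.s. under A1, and always if $\Gamma<1$.

For $0<\nu<1$ let $w(u)=\operatorname{sgn}(u)|u|^\nu$. If $u\ne u'$ and $\mu=\max\{|u|,|u'|\}$, then

$$\nu\mu^{\nu-1}\le\frac{w(u)-w(u')}{u-u'}\le2\mu^{\nu-1}.\tag{14}$$

The lower bound holds because $w'\ge\nu\mu^{\nu-1}$ on $[-\mu,\mu]\setminus\{0\}$. For the upper bound, symmetry and scaling reduce us to $u=\mu=1$. The quotient is then at most $1$ if $u'\ge0$ and at most $2$ if $u'<0$.

In each example the sample functions equal $|u|^{1+\nu}/(1+\nu)$ plus a convex function. Write $\bar g_k=(\chi_k,v_k)$ and $\mu_k=\max\{|u_k|,|u_{k+1}|\}$. If $\chi_k\ne0$ and the projection is inactive at step $k$, then (14) gives

$$\zeta_{k+1}\le\frac{\chi_k^2+v_k^2}{\nu\chi_k^2}\,\mu_k^{1-\nu}.\tag{15}$$

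The first example meets all conditions of Theorem 3.2, except that $\nabla q$ is only Hölder continuous.

**Theorem 4.1.** *Let $0<\nu<1$, $\phi(u)=|u|+|u|^{1+\nu}/(1+\nu)$ and $f_{\mathcal N_k}=f$. Every run of SPS0 with $u_k\ne0$ for all $k$ satisfies $\sum\gamma_k<\infty$. Under A1, the method stalls a.s. from every starting point with $u_1v_1\ne0$.*

*Proof.* Here $1\le|\chi_k|\le2$, and $\chi_k$ has the sign of $u_k$. For $k>2\Gamma$ the projection is inactive, and (15) gives $\zeta_{k+1}\le2\mu_k^{1-\nu}/\nu$.

Let $J$ be the set of large $k$ with $|u_k|\le2\gamma_k$. For $k\in J$ we have $\mu_{k-1}\le2\gamma_k+2\gamma_{k-1}\le C/k$, and so $\gamma_k\le Ck^{\nu-2}$. Thus $\sum_{k\in J}\gamma_k<\infty$.

A step with $k\in J$ increases $|u_k|$ by at most $2\gamma_k$. Every other late step decreases it by at least $\gamma_k$. Hence $\sum\gamma_k<\infty$. Under A1, $u_k\neq0$ implies $u_{k+1}\ne0$ a.s., which gives the last claim. ∎

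The next example shows that the Hölder exponent in Theorem 3.4 is sharp.

**Theorem 4.2.** *Let $0<\nu<1/3$, $\phi(u)=|u|^{1+\nu}/(1+\nu)$ and $f_{\mathcal N_k}=f$. Under A1, SPS0 stalls a.s. from every starting point with $u_1v_1\ne0$.*

*Proof.* Almost surely $u_kv_k\ne0$ for all $k$. For $k>\Gamma$ the projection is inactive and $|v_{k+1}|\le|v_k|$. Fix $k_1>\Gamma+1$. Below, $k\ge k_1$ and expectations are conditional on $\mathcal F_{k_1}$. We have $\chi_k^2=|u_k|^{2\nu}$. Define

$$T_k=\frac{\zeta_k|u_k|^{\nu-1}}k,\qquad R_k=\frac{v_k^2}{k|u_k|^{2\nu}},\qquad t_k=U_kT_k,\qquad\rho_k=|1-t_k|.$$

Then $u_{k+1}=(1-t_k)u_k$. We claim that

$$R_{k+1}\le R_k\rho_k^{-2\nu},\qquad T_{k+1}\le\nu^{-1}(1+R_k)(1+\rho_k^{\nu-1}),\qquad T_k\ge cR_k.\tag{16}$$

The first inequality is immediate, and the second follows from (15). For the third, the upper bound in (14) gives, for $j>\Gamma$,

$$\frac{\|s_j\|^2}{s_j^Ty_j}\ge\frac{v_j^2}{2\mu_j^{\nu-1}|u_j|^{2\nu}+v_j^2}\ge\frac{v_j^2}{2\mu_j^{3\nu-1}+1}\ge\frac13v_{j+1}^2|u_{j+1}|^{1-3\nu}.$$

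Hence $\zeta_k\ge\min\{\overline\zeta,1/3\}\,v_k^2|u_k|^{1-3\nu}$, which is the third inequality.

By (4) and (16),

$$E(R_{k+1}\mid\mathcal F_k)\le CR_k(1+T_k)^{-2\nu}\le CR_k^{1-2\nu}.$$

Jensen's inequality gives $ER_{k+1}\le C(ER_k)^{1-2\nu}$, so $ER_k$ is bounded. By (4) and (16) again, $ET_k$ and $Et_k$ are bounded. Now put $\Lambda_k=\zeta_k|u_k|^{3\nu-1}$. From (15),

$$\Lambda_{k+1}\le\frac2\nu\max\{1,\rho_k\}^{1-\nu}\rho_k^{3\nu-1}\le\frac2\nu\big(\rho_k^{3\nu-1}+1+t_k\big).$$

Since $0<1-3\nu<1$, (4) shows that $E\Lambda_k$ is bounded too.

Let $J=\{k\ge k_1:t_k>1\}$. For $k\in J$ we have $|u_k|^{1-\nu}<\gamma_k\le\Gamma/k$. Therefore

$$\gamma_k=\alpha_k\Lambda_k|u_k|^{1-3\nu}\le C\Lambda_k\,k^{-1-\frac{1-3\nu}{1-\nu}},$$

and $\sum_{k\in J}\gamma_k<\infty$ a.s. For $k\in J$ we also have $|u_{k+1}|\le\gamma_k|u_k|^\nu$, and so $|u_{k+1}|^{1-\nu}\le\gamma_k$. For $k\notin J$, Bernoulli's inequality gives

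$$|u_{k+1}|^{1-\nu}=(1-t_k)^{1-\nu}|u_k|^{1-\nu}\le|u_k|^{1-\nu}-(1-\nu)\gamma_k.$$

Summing over $k\ge k_1$ yields $(1-\nu)\sum_{k\notin J}\gamma_k\le1+\sum_{k\in J}\gamma_k<\infty$ a.s. ∎

### 4.1 Slowly growing samples

The last example satisfies A2, and its sample size grows just too slowly for Theorem 3.4.

**Theorem 4.3.** *Let $F(u,v,\xi)=\frac34|u|^{4/3}+\xi u+v^2/2$, with $\xi$ uniform on $[-1,1]$. Let the samples $\mathcal N_k$ be i.i.d. and mutually independent, with $N_k=\lceil k^a\rceil$ and $0<a<1$. If the step sizes are independent of the samples, then $\sum\gamma_k<\infty$ a.s. If also $v_1\ne0$, and either A1 holds or $\Gamma<1$, then SPS0 stalls a.s.*

*Proof.* Condition on the step sizes, and let $\mathcal G_k$ be generated by $\mathcal N_1,\dots,\mathcal N_{k-1}$. Then $x_k$ and $\gamma_k$ are $\mathcal G_k$-measurable. With $\nu=1/3$ we have $\chi_k=w(u_k)+\bar\xi_k$, where $\bar\xi_k$ is the sample mean. This mean is independent of $\mathcal G_k$, is centered, and has variance at most $k^{-a}$. By Fourier inversion, its density is at most $C\sqrt{N_k}$. Put

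$$\sigma=\frac{1-a}8,\qquad\theta_k=k^{-\frac34(1+a-\sigma)},\qquad\Psi_k(u)=(u^2+\theta_k^2)^{1/3},$$

and let $k$ be large.

We first treat the indices with $|u_k|>\theta_k$. The function $\Psi_k(u)$ increases with $|u|$, decreases with $k$, and satisfies $\Psi_k''\le\theta_k^{-4/3}$. With $\tilde u_k=u_k-\gamma_kw(u_k)$, Taylor's formula gives

$$E\big(\Psi_{k+1}(u_{k+1})\mid\mathcal G_k\big)\le\Psi_k(\tilde u_k)+\gamma_k^2k^{-a}\theta_k^{-4/3}\le\Psi_k(\tilde u_k)+Ck^{-1-\sigma}.$$

If $\gamma_k\le|u_k|^{2/3}$, then $\tilde u_k^2\le u_k^2-\gamma_k|u_k|^{4/3}$. Concavity of the cube root then yields

$$\Psi_k(\tilde u_k)\le\Psi_k(u_k)-\tfrac16\gamma_k\mathbf 1_{\{|u_k|>\theta_k\}}.$$

Otherwise $|u_k|,|\tilde u_k|\le\gamma_k^{3/2}\le\theta_k$, and

$$\Psi_k(\tilde u_k)\le\Psi_k(0)+\theta_k^{-4/3}\gamma_k^3\le\Psi_k(u_k)+Ck^{-1-\sigma}.$$

Taking expectations and summing, we get $E\sum\gamma_k\mathbf 1_{\{|u_k|>\theta_k\}}<\infty$.

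Now suppose that $|u_{k+1}|\le\theta_{k+1}$. Then the projection is inactive at step $k$, and $\mu_k\le\theta_k+\gamma_k|\chi_k|$. If also $|\chi_k|\ge k^{-a/2-\sigma}$, then (15) gives

$$\zeta_{k+1}\le15\big(\theta_k^{2/3}|\chi_k|^{-2}+\gamma_k^{2/3}|\chi_k|^{-4/3}\big)\le C\big(k^{-3\sigma/2}+k^{-4\sigma}\big).$$

By the density bound, the event $|\chi_k|<k^{-a/2-\sigma}$ has probability at most $Ck^{-\sigma}$. On it we use $\zeta_{k+1}\le\overline\zeta$. Altogether,

$$E\big(\gamma_{k+1}\mathbf 1_{\{|u_{k+1}|\le\theta_{k+1}\}}\big)\le Ck^{-1-\sigma},$$

which is summable. Hence $\sum\gamma_k<\infty$ a.s. ∎

## 5 Conclusions

We have found sharp smoothness conditions under which the lower safeguard of SPS can be dropped. For differentiable convex objectives, the critical Hölder exponent of the gradient is $1/3$, and at this exponent the critical power of $k$ in the sample size is $1$. When a polyhedral term is added, the critical Hölder exponent rises to $1$, and convergence holds outside a null set of runs, which can be nonempty. Regularized Hinge Loss problems on a ball thus need neither safeguard when the step sizes are randomized.

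Two questions remain. Theorem 3.2 uses the randomness of the step sizes, and we do not know whether it holds for almost every starting point when $\alpha_k=1/k$. Theorems 3.4 and 4.3 also leave sample sizes of order $k$ undecided.
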